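# A fully distributed position-only strategy for exponential consensus of multi-agent systems with unknown matched Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader-following consensus is studied for identical agents $x_i^{(q)}=f(t,x_i,\dots,x_i^{(q-1)})+u_i$ of any order $q\ge2$, on a fixed directed graph in which the leader reaches every follower. The function $f$ is globally Lipschitz. The followers know neither $f$, nor its Lipschitz constant, nor any global property of the graph. We give a piecewise constant protocol that uses only positions and adapts its update period locally. With event-triggered broadcasts, it achieves global consensus at any prescribed exponential rate, without Zeno behavior. With one randomly timed extra reading per stage, it needs no continuous sensing: almost surely, the same rate is achieved and each follower's readings are separated by a positive minimum time. If the follower graph is strongly connected and positions are exact, the same holds for broadcasts. Finally, we prove that no deterministic protocol using only samples of the relative position can guarantee both consensus and a positive minimum sampling interval for this class.

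*Keywords:* event-triggered communication, multi-agent systems, leader-following consensus, adaptive sampling

## 1. Introduction

The agents of a multi-agent system (MAS) usually share a limited channel, so a consensus protocol should work with intermittent information. Event-triggered mechanisms address this need by acting only when a local condition calls for it [1, 2]. Their parameters often depend on the spectrum of the Laplacian matrix, which no single agent knows. A protocol that needs no such information is called fully distributed.

For linear agents with a known model, fully distributed event-triggered protocols exist on undirected graphs [3] and directed graphs [4]. Cheng, Lv, Li and Duan [5] make the control updates discrete as well and exclude Zeno behavior; their output-feedback version transmits observer states. A positive minimum inter-event time is a stronger property than the absence of Zeno behavior. Berneburg and Nowzari [6] obtain it in a fully distributed way for average consensus.

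For nonlinear agents, Li, Qiu and Zhao [7] propose a position-only protocol with adaptive gains and thresholds. Their main theorem asserts asymptotic consensus of second-order agents on a connected undirected graph, with a nonlinearity that is linear in the velocity and Lipschitz in the position. Their gain law, Eq. (10) of [7], contains each follower's error relative to the leader, which only the leader's neighbors can measure. Their inter-event analysis assumes bounded velocities and a positive lower bound on the triggering threshold.

Other results cover parts of this problem. Ménard et al. [8] treat Lipschitz agents on directed graphs with asynchronously sampled outputs. Their observers use the nonlinearity, and their gains and sampling bound depend on its Lipschitz constant and on the graph. Wu et al. [9] obtain fully distributed asymptotic tracking with event-triggered communication under matched parametric uncertainty. Practical consensus is obtained by output feedback at a limited data rate in [10], and for single integrators with event-based broadcasts in [11].

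We know of no fully distributed protocol that achieves exact consensus from positions alone, with a positive minimum inter-event time, when the nonlinearity and its Lipschitz constant are unknown. This paper provides one, with the following contributions.

a) The consensus statement of [7] is extended to every order $q\ge2$, every leader-rooted directed graph and every globally Lipschitz matched nonlinearity. Convergence holds at any prescribed exponential rate, and only neighbors' positions are used.

b) Continuous sensing is removed by randomizing one reading per stage. Almost surely, the rate is preserved and the inter-event times have a positive lower bound. This holds for sampled relative positions on every leader-rooted graph. It also holds for exact position broadcasts when the follower graph is strongly connected, which includes the graphs of [7].

c) Randomization is shown to be necessary when only samples of the relative position are available, even for one follower.

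Several ingredients are classical. Cancelling unknown terms by delayed measurements is time-delay control [12]. Feeding forward the neighbors' derivatives, or delayed differences, is due to Ren and coauthors [13, 14]. Weighted maximum norms are standard for asynchronous iterations [15]. Sampling periods are adapted for single linear systems in [16, 17], and random sampling is a known remedy for aliasing [18]. The main new step is an estimate for networks in which some followers sample fast, at unrelated rates, while the outputs of the others are known to be small only on short recurring windows.

Throughout, $|\cdot|$ is the maximum norm, $|\cdot|_2$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. Measure means Lebesgue measure. A supremum over the empty set is zero.

## 2. Preliminaries

### 2.1. Some supporting lemmas

**Lemma 1.** Let $I$ be a compact interval of length $\ell>0$. Let $y:I\to\mathbb R^n$ have an absolutely continuous derivative of order $q-1$, with $|y^{(q)}|\le M$ almost everywhere. Suppose $|y|\le R$ on a subset of $I$ of measure at least $\ell/2$. Then
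$$|y^{(l)}(t)|\le C_q\,(R\ell^{-l}+M\ell^{q-l}),\qquad t\in I,\quad 0\le l<q,$$
where $C_q$ depends only on $q$.

*Proof.* The subset contains $q$ points at mutual distance at least $\ell/(4q)$, because $q-1$ intervals of length $\ell/(2q)$ cannot cover it. At these points the Taylor polynomial of $y$ at $t$, of degree $q-1$, is bounded by $R+M\ell^q$. In the variable $(s-t)/\ell$, the points lie in $[-1,1]$ and are $1/(4q)$-separated. Lagrange's formula therefore bounds the coefficients $\ell^ly^{(l)}(t)/l!$ by a constant times $R+M\ell^q$. ∎

**Lemma 2.** Let $T_i>0$ be finitely many numbers whose reciprocals are linearly independent over $\mathbb Q$. Let $O_i\subset(0,T_i)$ be nonempty open intervals. Then there is $G_0$ such that every interval of length $G_0$ contains a time $t$ with $t\bmod T_i\in O_i$ for all $i$.

*Proof.* By Kronecker's theorem [19, Ch. XXIII], every orbit of the linear flow with velocity $(1/T_i)_i$ is dense in the torus. Hence the translates of the open box $\prod_i(O_i/T_i)$ along the flow cover the torus. A finite subcover gives $G_0$. ∎

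**Lemma 3** (Lévy; see [20, Sec. 4.3]). Let $(\mathcal F_k)$ be a filtration and $H_k\in\mathcal F_{k+1}$. Almost surely, infinitely many $H_k$ occur if and only if $\sum_k\mathbb P(H_k\mid\mathcal F_k)=\infty$.

### 2.2. Graph theory

The leader has index $0$, and the followers form the set $\mathcal V=\{1,\dots,N\}$. The constant weight $a_{ij}\ge0$ is positive exactly when follower $i$ obtains information from agent $j\ne i$. Then $j$ is called a neighbor of $i$.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

Follower $i$ can compute $p_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$ from its own weights. Let $P=(p_{ij})_{i,j\in\mathcal V}$.

**Lemma 4.** Under Assumption 1, $(I_N-P)^{-1}$ exists and is nonnegative. Put $\omega=(I_N-P)^{-1}\mathbf 1$, $\bar\omega=\max_i\omega_i$ and $\vartheta=1-1/\bar\omega<1$. Then $\omega\ge\mathbf 1$ and $P\omega\le\vartheta\omega$.

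*Proof.* By reachability, every row sum of $P^N$ is less than one. Thus $(I_N-P)^{-1}=\sum_{k\ge0}P^k$, and $P\omega=\omega-\mathbf 1\le\vartheta\omega$. ∎

### 2.3. Problem formulation

Let $q\ge2$, $x_i\in\mathbb R^n$ and $\xi_i=(x_i,\dot x_i,\dots,x_i^{(q-1)})$. The agents obey
$$x_i^{(q)}=f(t,\xi_i)+u_i,\qquad i=0,\dots,N,\qquad u_0=0. \tag{1}$$

**Assumption 2.** The function $f$ is continuous, and there is $\rho\ge0$ with $|f(t,\xi)-f(t,\xi')|\le\rho|\xi-\xi'|$ for all $t,\xi,\xi'$.

The model of [7] is a special case with $q=2$. Neither $f$ nor $\rho$ is known, and the leader's trajectory may be unbounded. Define the local relative position and the tracking error by
$$y_i=\sum_{j=0}^Np_{ij}(x_i-x_j),\qquad E(t)=\max_{i}|\xi_i(t)-\xi_0(t)|.$$

The desired decay is specified by a number $\lambda>0$ and a function $\psi$ with
$$\psi(0)=1,\qquad 0<\psi(t)\le\psi(s)\le e^{\lambda(t-s)}\psi(t)\quad(0\le s\le t). \tag{2}$$
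The main example is $\psi(t)=e^{-\lambda t}$.

**Definition 1.** A trajectory *tracks with profile $\psi$* if $\sup_{t\ge0}(E(t)+|u(t)|)/\psi(t)<\infty$. A sequence of instants has a *positive minimum inter-event time* if its consecutive gaps have a positive infimum.

For $\psi(t)=e^{-\lambda t}$, tracking with profile $\psi$ gives exponential consensus at rate $\lambda$.

## 3. Main results

Each follower runs two modules. The first supplies an estimate $\hat y_i$ of $y_i$ and selects the update period. The second computes the input.

### 3.1. The event-triggered module

Fix a nondecreasing unbounded function $\phi:[0,\infty)\to\{1,2,\dots\}$ such that $\phi(d)^q/d\to0$ as $d\to\infty$. An example is
$$\phi(d)=1+\lfloor\log_2(1+d)\rfloor. \tag{3}$$

Follower $i$ chooses $T_i\in[1,2)$. Its $k$th *stage* is $[kT_i,(k+1)T_i)$, $k\ge0$. In this stage it updates its input $c_{i,k}\ge1$ times, at the instants $kT_i+rT_i/c_{i,k}$, $0\le r<c_{i,k}$. Write $h_i(t)=T_i/c_{i,k}$ for the period in force.

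The follower also keeps a *record* $d_i(t)$. This is the supremum, over $s<t$, of $|u_i(s)|/\psi(s)$ and of $|v|/\psi(s)$ for each value $v$ that it monitors at time $s$. Thus the record grows only when a local signal exceeds the threshold $d_i\psi$. Three rules specify what is monitored and how $c_{i,k}$ is chosen.

**Rule 1 (local monitoring).** Follower $i$ has a signal $\hat y_i$ with
$$|\hat y_i(t)-y_i(t)|\le\nu\psi(t), \tag{4}$$
where $\nu\ge0$ need not be known. It monitors $\hat y_i$ at all times and sets
$$c_{i,k}=\phi(d_i(kT_i)). \tag{5}$$

The signal may come from a relative-position sensor. It may also come from event-triggered broadcasts of the type in [2]. In that case each agent $j$, including the leader, chooses $\alpha_j>0$ and broadcasts its position at $t_0^j=0$ and at
$$t_{r+1}^j=\inf\{t>t_r^j:\ |x_j(t)-x_j(t_r^j)|\ge\alpha_j\psi(t)\}. \tag{6}$$
If $\hat x_j$ is the last value broadcast, then $\hat y_i=\sum_jp_{ij}(\hat x_i-\hat x_j)$ satisfies (4) with $\nu=2\max_j\alpha_j$.

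The other two rules are self-triggered and use one *probe* per stage. For a spacing $\gamma_{i,k}$ given below, the probe window and probe instant are
$$W_{i,k}=kT_i+\left[\tfrac13\gamma_{i,k},\tfrac23\gamma_{i,k}\right],\qquad \theta_{i,k}=kT_i+\tfrac13(1+\zeta_{i,k})\gamma_{i,k}. \tag{7}$$
The numbers $\zeta_{i,k}$ are independent and uniform on $[0,1]$.

**Rule 2 (sampling only).** Follower $i$ reads $\hat y_i$ only at its update instants and probe instants, with $\gamma_{i,k}=T_i/c_{i,k}$. It monitors the probe readings and uses (5). The reading error satisfies (4). It may depend measurably on time and on the positions up to that time, but not otherwise on the numbers $\zeta_{j,k}$.

**Rule 3 (broadcasting).** Positions are exact, and we put $\nu=0$. Follower $i$ has an integer *level* $m_{i,k}$, with $m_{i,0}=1$, and sets $\gamma_{i,k}=T_i2^{-m_{i,k}}$. It works as follows.

1. It broadcasts $x_i$ at the *regular* instants $kT_i+r\gamma_{i,k}$, $0\le r<2^{m_{i,k}}$, and at $\theta_{i,k}$. If $a_{i0}>0$, it reads $x_i-x_0$ at these same instants.
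2. When a neighboring follower $j$ broadcasts, it reads its own position and forms $x_i-x_j$.
3. Differences formed at regular instants are held, and their sum with weights $p_{ij}$ is $\hat y_i$. Differences formed at probe instants are only monitored.
4. Let $\hat m_{ij}(t)$ be the last level of neighboring follower $j$ identified before $t$, initially $1$. With $j$ ranging over these neighbors, it sets
$$m_{i,k+1}=\max\{m_{i,k},\ \phi(d_i(kT_i)),\ \hat m_{ij}((k+1)T_i)\}, \tag{8}$$
$$c_{i,k}=\left\lfloor2^{(\underline m_{i,k}-1)/(q+1)}\right\rfloor,\qquad \underline m_{i,k}=\min\{m_{i,k},\ \hat m_{ij}(kT_i)\}. \tag{9}$$

**Remark 1.** Levels need not be transmitted. The second message of each stage is the probe, and the time from the first message to the third is $T_j2^{-m_{j,k}}$. Since $T_j\in[1,2)$, this number determines $m_{j,k}$ and $T_j$, and hence the start of the next stage. The record enters (8) with a delay of one stage, which will be used in the proof.

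### 3.2. The consensus control module

Define $\kappa_0,\dots,\kappa_{q-1}$ by $(s+\lambda+1)^q=s^q+\sum_{l<q}\kappa_ls^l$. For $1\le l\le q$, let $\beta_l$ be the volume of $\{\tau\in[0,1]^q:l-1\le\tau_1+\dots+\tau_q\le l\}$.

A *run* of follower $i$ is a maximal sequence of consecutive stages with the same period $h$. Let $s_r=s_0+rh$ be the update instants of a run, and put $\nabla g(t)=g(t)-g(t-h)$. On $[s_r,s_r+h)$ the follower applies the constant input $u_i^r$, where $u_i^r=0$ for $r<q$ and
$$u_i^r=\sum_{l=1}^q\beta_lu_i^{r-l}-\frac{\nabla^q\hat y_i(s_r)}{h^q}-\sum_{l=0}^{q-1}\kappa_l\frac{\nabla^l\hat y_i(s_r)}{h^l},\qquad r\ge q. \tag{10}$$

To write the error dynamics, let $\eta_i=(y_i,\dots,y_i^{(q-1)})$ and $\eta=(\eta_1,\dots,\eta_N)$. Lemma 4 gives $|\eta|\le2E$ and $E\le\bar\omega|\eta|$. By (1),
$$y_i^{(q)}=u_i+w_i,\qquad w_i=-\sum_{j\in\mathcal V}p_{ij}u_j+\Delta_i,\qquad|\Delta_i|\le2\rho\bar\omega|\eta|, \tag{11}$$
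where $\Delta_i=\sum_{j=0}^Np_{ij}(f(t,\xi_i)-f(t,\xi_j))$.

Let $(\mathcal Ag)(t)=h^{-1}\int_{t-h}^tg$. Then $(\mathcal A^lg)(t)$ is an average of $g$ over $[t-lh,t]$ with nonnegative weights. Moreover,
$$h^{-l}\nabla^ly_i=\mathcal A^ly_i^{(l)},\qquad(\mathcal A^qu_i)(s_r)=\sum_{l=1}^q\beta_lu_i^{r-l}.$$
The follower's own past inputs therefore cancel in (10), and
$$u_i^r=-(\mathcal A^qw_i)(s_r)-\sum_{l<q}\kappa_l(\mathcal A^ly_i^{(l)})(s_r)+\varepsilon_i^r,\qquad r\ge q. \tag{12}$$
Here $\varepsilon_i^r$ is the contribution of $\hat y_i-y_i$ to (10).

### 3.3. Consensus analysis

Under Rules 2 and 3 we require that
$$1/T_1,\dots,1/T_N\ \text{ are linearly independent over }\mathbb Q. \tag{13}$$
No coordination is needed for this. It holds with probability one if each follower draws its $T_i$ independently and uniformly from $[1,2)$. We regard the $T_i$ as fixed.

**Theorem 1.** Consider the MAS (1) with protocol (10) under Assumptions 1 and 2, with an arbitrary initial state. Under each rule the solution exists for all $t\ge0$, and the following hold.

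(i) Under Rule 1,
$$E(t)+|u(t)|\le K(1+E(0))\,\psi(t),\qquad t\ge0,$$
where $K$ depends only on $q,\rho,\lambda,\nu,\phi$ and the weighted graph.

(ii) Under Rule 2 and (13), the trajectory tracks with profile $\psi$ almost surely.

(iii) Under Rule 3 and (13), if the graph on $\mathcal V$ is strongly connected, the trajectory tracks with profile $\psi$ almost surely.

*Proof.* Stages last at least one time unit, and each contains finitely many updates. Between updates, (1) is globally Lipschitz with constant inputs. On such an interval the velocities are bounded and $\psi$ is bounded away from zero, so (6) fires finitely often. By induction the solution exists for all time, and the records are finite at finite times.

Below, $C$ denotes constants that depend only on $q,\rho,\lambda,\nu,\phi$ and the graph. In particular, they do not depend on the periods. For a signal $g$ and an interval $I$, write $\|g\|_I=\sup_{t\in I,\,t\ge0}|g(t)|/\psi(t)$. Put
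$$\bar u_i=u_i/\omega_i,\qquad Z(t)=\|\eta\|_{[0,t]},\qquad U(t)=\|\bar u\|_{[0,t)},\qquad X=Z+U.$$
It suffices to bound $X$. Steps 1–4 hold for every trajectory under all three rules.

*Step 1: the input.* Under each rule,
$$d_i(t)\le2\bar\omega X(t)+\nu. \tag{14}$$
Let $\Phi(x)=\nu\,\phi(2\bar\omega x+\nu)^q$. This function is nondecreasing and is $o(x)$ as $x\to\infty$. Hence for each $K_1$ there is $K_2$ with
$$K_1\Phi(x)\le x/2+K_2\qquad(x\ge0). \tag{15}$$
We claim that
$$|\varepsilon_i^r|/\psi(s_r)\le C\Phi(X(s_r))+Ch\|\eta\|_{[s_r-(q+1)h,\,s_r]}. \tag{16}$$

Write $c=T_i/h$, so that $1/c\le h<2$. Under Rules 1 and 2, (2) and (4) give $|\varepsilon_i^r|\le C\nu c^q\psi(s_r)$. Then (5) and (14) give (16).

Under Rule 3, levels never decrease. By (9), the age of each held difference during stage $k$ is at most
$$2^{1-\underline m_{i,k}}\le c^{-(q+1)}\le\min\{h,h^{q+1}\}.$$
Since $|\dot x_i-\dot x_j|\le2\bar\omega|\eta|$, it follows that $|\hat y_i(t)-y_i(t)|\le Ch^{q+1}\psi(t)\|\eta\|_{[t-h,t]}$ throughout the run. The coefficients of the samples in (10) are bounded by $Ch^{-q}$, so (16) holds again.

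Now combine (11), (12), (16) and $P\omega\le\vartheta\omega$. For $t\in[s_r,s_r+h)$,
$$\frac{|\bar u_i(t)|}{\psi(t)}\le\vartheta e^{\lambda(q+1)h}\|\bar u\|_{[t-(q+1)h,\,s_r)}+C\|\eta\|_{[t-(q+2)h,\,s_r]}+C\Phi(X(s_r)). \tag{17}$$
This also holds for $r<q$, when the input is zero. Fix $h_*\in(0,1]$ such that $\vartheta_1:=\vartheta e^{\lambda(q+1)h_*}<1$.

*Step 2: growth under arbitrary periods.* We show that
$$X(t+1)\le C(1+X(t)),\qquad t\ge0. \tag{18}$$

Call an update instant *coarse* if its period exceeds $h_*$. The interval $[t,t+1]$ contains at most $N(1+1/h_*)$ coarse instants. Cut it at these instants, and then into pieces $[a,b]$ of length at most $\delta\le1$.

An input in force during $[a,b)$ was set either at a coarse instant not later than $a$, or with period at most $h_*$. Applying (17) to both cases gives
$$U(b)\le C(1+X(a))+\vartheta_1U(b)+CZ(b)+C\Phi(X(b)).$$
By (11), $|\dot\eta|\le C(|\eta|+|\bar u|)$, so $Z(b)\le e^\lambda Z(a)+C\delta X(b)$. Therefore
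$$X(b)\le C_1\big(1+X(a)+\delta X(b)+\Phi(X(b))\big),$$
with $C_1\ge1$ independent of $\delta$. Taking $\delta=1/(2C_1)$ and using (15) gives $X(b)\le C(1+X(a))$. The number of pieces is bounded by a constant, which proves (18).

*Step 3: a follower with a short period.* If $h_i\le\bar h$ on $[a,b)$, then
$$\|\eta_i\|_{[a,b]}\le C(Z(a)+\Lambda),\qquad\Lambda:=\bar hX(b)+\Phi(X(b)). \tag{19}$$

To prove this, let $\sigma=u_i+w_i+\sum_{l<q}\kappa_ly_i^{(l)}$. Each term of $\sigma$ is bounded by $CX(b)\psi$ on $[0,b)$. We first show that
$$\Big|\int_{t_1}^{t_2}\sigma\Big|\le C\Lambda\psi(t_2)\qquad\text{if }[t_1,t_2]\subset[a,b],\quad t_2-t_1\le1. \tag{20}$$

Runs have length at least one. After splitting the interval at most once, we may assume that its interior lies in one run, with period $h\le\bar h$. Remove end pieces of total length at most $(q+2)h$; these contribute at most $ChX(b)\psi(t_2)$. We can do this so that what remains is empty or equals $[s_{r_1},s_{r_2}]$ with $q\le r_1<r_2$.

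For $1\le l\le q$ and bounded measurable $g$,
$$h\sum_{r=r_1}^{r_2-1}(\mathcal A^lg)(s_r)=\int_{s_{r_1}-h}^{s_{r_2}-h}\mathcal A^{l-1}g.$$
The right side is an average of integrals of $g$ over copies of $[s_{r_1},s_{r_2}]$ shifted left by at most $lh$. So it differs from $\int_{s_{r_1}}^{s_{r_2}}g$ by at most $2lh\sup_{[s_{r_1}-lh,\,s_{r_2})}|g|$. For $l=0$, the Riemann sum $h\sum_ry_i(s_r)$ differs from the integral of $y_i$ by at most $h\sup_{[s_{r_1},s_{r_2}]}|\dot y_i|$. Multiplying (12) by $h$, summing over $r$ and using (16) now proves (20).

By (11), $\dot\eta_i=F\eta_i+\Gamma\sigma$. Here $F$ is the block companion matrix of $(s+\lambda+1)^q$, and $\Gamma$ inserts $\sigma$ in the last block. In particular, $|e^{Ft}|\le Ce^{-(\lambda+1/2)t}$.

Fix $t\in[a,b]$ and cut $[a,t]$ at $t-1,t-2,\dots$. On a piece $[t_1,t_2]$, put $\Sigma(s)=\int_{t_1}^s\sigma$ and integrate by parts:
$$\int_{t_1}^{t_2}e^{F(t-s)}\Gamma\sigma(s)\,ds=e^{F(t-t_2)}\Gamma\Sigma(t_2)+\int_{t_1}^{t_2}Fe^{F(t-s)}\Gamma\Sigma(s)\,ds.$$
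By (20) and (2), this is bounded by $C\Lambda e^{-(t-t_2)/2}\psi(t)$. Summing over the pieces and adding $e^{F(t-a)}\eta_i(a)$ gives (19).

*Step 4: the network estimate.*

**Claim.** For each $G\ge1$ there is $\ell_G\in(0,1]$, and for each $\ell\in(0,\ell_G]$ there is $\bar h>0$, with the following property. Let $R\ge0$, $\mathcal S\subset\mathcal V$ and $0\le a<b<\infty$. Suppose that:

- (a) $h_i\le\bar h$ on $[a,b)$ for $i\in\mathcal S$;
- (b) $|u_i|\le R\psi$ on $[a,b)$ for $i\notin\mathcal S$;
- (c) every closed subinterval of $[a,b]$ of length $G$ contains a closed interval $I$ of length $\ell$ such that, for each $i\notin\mathcal S$, $|y_i|\le R\psi$ on a subset of $I$ of measure at least $\ell/2$.

Then $X(b)\le K'(1+X(a))$, where $K'$ depends only on $G,\ell,R$ and the data on which $C$ depends.

To prove the Claim, let $\ell\le1$. Choose an integer $J\ge1$ with $\vartheta_1^J\le\ell$, and put
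$$\bar h=\min\Big\{h_*,\frac{\ell}{(q+2)J}\Big\},\qquad Y=1+X(a)+R+\Phi(X(b)),\qquad Q=\ell^{1-q}Y+\ell X(b).$$
Constants $C_G$ may depend on $G$ in addition, but not on $\ell$ or $R$. By (18), $Z(a+G)\le C_GY$.

Let $a+G<t\le b$, and choose $I=[t_0-\ell,t_0]\subset[t-G,t]$ as in (c). For $i\in\mathcal S$, apply (19) with $\bar h\le\ell$. For $i\notin\mathcal S$, apply Lemma 1, using $|y_i^{(q)}|\le CX(b)\psi(t_0)$ almost everywhere on $I$. Together these give
$$\|\eta\|_I\le CQ. \tag{21}$$

We carry this bound forward to $t$. Let $z(s)=\|\eta\|_{[t_0-\ell,s]}$. For fixed $s\in[t_0,t)$ and $0\le j\le J$, let $V_j=\|\bar u\|_{[t_0-\ell+j\ell/J,\,s]}$. Then $V_0\le X(b)$. Since $(q+2)\bar h\le\ell/J$, inequality (17) and conditions (a) and (b) give
$$V_{j+1}\le\vartheta_1V_j+C(z(s)+Y).$$
Hence
$$|\bar u(s)|/\psi(s)\le V_J\le\ell X(b)+C(z(s)+Y)\le C(z(s)+Q).$$
Integrating $|\dot\eta|\le C(|\eta|+|\bar u|)$, and using (2) and (21), we obtain
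$$z(s)\le C_GQ+C_G\int_{t_0}^sz(\tau)\,d\tau,\qquad t_0\le s\le t.$$
Grönwall's inequality gives $z(t)\le C_GQ$. As $t$ was arbitrary, $Z(b)\le C_GQ$.

Next, (17), (a) and (b) give $U(b)\le\vartheta_1U(b)+C(Z(b)+Y)$. Therefore
$$X(b)\le C_G\big(\ell^{1-q}Y+\ell X(b)\big)$$
for some $C_G\ge1$. Set $\ell_G=1/(2C_G)$ for this constant. If $\ell\le\ell_G$, then $X(b)\le2C_G\ell^{1-q}Y$. Finally, (15) absorbs the term $\Phi(X(b))$ in $Y$, which proves the Claim.

*Step 5: proof of (i).* Take $G=1$, $\ell=\ell_1$ and the corresponding $\bar h$. Choose $d^*$ with $\phi(d^*)\ge2/\bar h$, and put $R=d^*+\nu$.

Call the first stage at whose end $d_i>d^*$ the *transition stage* of follower $i$. Before this stage, or forever if there is none, $|u_i|\le R\psi$ and $|y_i|\le R\psi$. After it, $h_i\le\bar h$.

Removing the transition stages from $[0,\infty)$ leaves at most $N+1$ intervals. On each of them the Claim applies, with $\mathcal S$ the set of followers whose transition stage is over. On the unbounded interval it applies for every finite $b$. The removed set consists of at most $N$ intervals of total length less than $2N$, and (18) applies across them. Chaining these bounds gives $\sup_tX(t)\le C(1+X(0))$. Since $X(0)\le2E(0)$, (i) follows.

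*Step 6: the probes.* Consider Rule 2 or 3. Fix a follower $j$, a positive integer $R$, and a signal $v$ probed at the instants $\theta_{j,k}$. Under Rule 2 this signal is $y_j$. Under Rule 3 it is $x_i-x_j$ with $a_{ij}>0$, or $x_j-x_0$ with $a_{j0}>0$.

Let $\mathcal F_k$ be generated by $\zeta_{j,0},\dots,\zeta_{j,k-1}$ and all the random numbers of the other followers. A probe affects the trajectory only through the records. Under Rule 2 it has no effect before the stage ends. Under Rule 3, the delay in (8) means that it has no effect for at least one time unit, which exceeds the length of the window. Hence $W_{j,k}$ and the restriction of $v$ to $W_{j,k}$ are $\mathcal F_k$-measurable.

Let $\mu_k$ be the measure of $\{t\in W_{j,k}:|v(t)|>R\psi(t)\}$, and let $H_k=\{|v(\theta_{j,k})|>R\psi(\theta_{j,k})\}$. Then $H_k\in\mathcal F_{k+1}$ and
$$\mathbb P(H_k\mid\mathcal F_k)=3\mu_k/\gamma_{j,k}\ge\mu_k.$$
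There are countably many triples $(j,v,R)$. By Lemma 3, outside one null set every such triple satisfies
$$|v(\theta_{j,k})|\le R\psi(\theta_{j,k})\ \text{ for all }k\quad\Longrightarrow\quad\mu_k\to0. \tag{22}$$

*Step 7: proof of (ii) and (iii).* Fix an outcome for which (22) holds, and let $\mathcal S=\{i:c_{i,k}\to\infty\}$.

Under Rule 2, each $i\notin\mathcal S$ has a bounded record, by (5). Under Rule 3, if one level is unbounded, then (8) and strong connectivity make all levels unbounded, so $\mathcal S=\mathcal V$. Otherwise all levels and records are bounded, and $\mathcal S=\emptyset$. In every case, each $i\notin\mathcal S$ has three properties:

- its record is bounded;
- $\gamma_{i,k}$ is eventually equal to a constant $\gamma_i>0$;
- $y_i$ is a convex combination of at most $N$ signals, each of which $i$ monitors, with error at most $\nu\psi$, at the probe instants of a follower outside $\mathcal S$.

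Choose a positive integer $R\ge\nu+\sup_{i\notin\mathcal S,\,t\ge0}d_i(t)$. Then (b) holds, and the premise of (22) holds for all these signals.

Apply Lemma 2 to the followers outside $\mathcal S$, with $O_i=(4\gamma_i/9,5\gamma_i/9)$. Put $G=G_0+1$ and $\ell=\min\{\ell_G,\min_{i\notin\mathcal S}\gamma_i/9\}$. Every sufficiently late interval of length $G$ then contains a closed interval $I$ of length $\ell$ that lies in a probe window of every follower outside $\mathcal S$. By (22), in sufficiently late windows each of the above signals exceeds $R\psi$ on a set of measure at most $\ell/(2N)$. Thus (c) holds for large $a$ and all $b>a$. If $\mathcal S=\mathcal V$, conditions (b) and (c) are trivial, and we take $G=1$ and $\ell=\ell_1$.

Let $\bar h$ be given by the Claim. Increasing $a$ makes (a) hold as well. The Claim gives $X(b)\le K'(1+X(a))$ for all $b>a$, so $X$ is bounded. ∎

**Remark 2.** The quantities $\rho$, $\omega$, $h_*$ and $\bar h$ occur only in the proof. The protocol uses $q$, $\lambda$, $\psi$, $\phi$ and local data. Assumption 1 cannot be weakened: for $f=0$, translating the leader has no effect on a follower that it does not reach.

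The next theorem bounds the inter-event times. No bound on the velocities is assumed.

**Theorem 2.** Under the hypotheses of Theorem 1, each follower changes its periods only finitely often (almost surely under Rules 2 and 3). Moreover:

(i) Under Rule 1, consecutive updates of a follower are at least $1/\phi(K_0(1+E(0)))$ apart, where $K_0$ depends on the same data as $K$. If (6) is used, the broadcasts have no Zeno behavior.

(ii) Under Rule 2, almost surely the readings of each follower, probes included, have a positive minimum inter-event time.

(iii) Under Rule 3, almost surely the broadcasts of each follower have a positive minimum inter-event time, and so do its updates.

*Proof.* By (14) and the boundedness of $X$, the number $\bar d=\sup_{i,t}d_i(t)$ is finite. Under Rule 1, $\bar d\le K_0(1+E(0))$.

Under Rules 1 and 2, the integers $c_{i,k}$ are nondecreasing and at most $\phi(\bar d)$. Updates are therefore at least $1/\phi(\bar d)$ apart. By (7), the readings under Rule 2 are at least $1/(3\phi(\bar d))$ apart.

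Under Rule 3, induction in (8) gives $m_{i,k}\le\phi(\bar d)$. So $m_{i,k}$ and $c_{i,k}$ are nondecreasing and bounded, and broadcasts are at least $2^{-\phi(\bar d)}/3$ apart.

The assertion about (6) was shown at the start of the proof of Theorem 1. ∎

**Remark 3.** No uniform lower bound is claimed for the gaps in (6). They tend to zero if the leader moves at a constant nonzero velocity and $\psi\to0$. Rule 3 avoids this by holding differences of positions taken at the same instant, whose drift vanishes with the tracking error.

**Remark 4.** The choice $\psi\equiv1$ is allowed. Under Rules 1 and 2, the theorems then show that measurement noise with an unknown bound leaves the errors, the inputs and the sampling rates bounded.

We finally show that the randomness in Rule 2 cannot be removed. Take one follower with exact readings of $y_1=x_1-x_0$. A *deterministic sampling-only protocol* takes its first reading at time $0$. After each reading it selects the next reading time, possibly $\infty$, and a locally bounded measurable input until then. These may be arbitrary functions of the readings and reading times so far.

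**Theorem 3.** Let $q\ge2$. No deterministic sampling-only protocol achieves both $E(t)\to0$ and a positive minimum time between readings for every $f$ satisfying Assumption 2 and every initial state. This is true even if the minimum time may depend on $f$ and the initial state.

*Proof.* Suppose such a protocol exists, and run it with $f=0$ and zero initial states. Let $\bar\xi(t)$ be the follower's state. It is continuous and tends to zero, so it is bounded. The readings are at least some $\tau>0$ apart. By inserting further points, include the reading times in a sequence $0=t_0<t_1<\cdots$ with all gaps in $[\tau,2\tau]$.

Take a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral one. Define $\Theta(0)=0$ and
$$\dot\Theta(t)=\frac{\pi}{2\tau}+\frac\pi\tau\Big(1-\frac{t_{k+1}-t_k}{2\tau}\Big)\chi\Big(\frac{t-t_k}{\tau}\Big),\qquad t_k\le t\le t_{k+1}.$$
Then $\Theta$ is smooth, $\Theta(t_k)=k\pi$, $\dot\Theta\ge\pi/(2\tau)$, and each derivative of $\Theta$ of positive order is bounded.

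Let $x^*(t)=M\sin\Theta(t)\,(1,0,\dots,0)^T$, and let $\xi^*$ collect $x^*$ and its first $q-1$ derivatives. Since $q\ge2$, we have $|\xi^*|_2\ge M\min\{1,\pi/(2\tau)\}$. Choose $M$ so large that $D=\xi^*-\bar\xi$ satisfies $|D(t)|_2\ge1$ for all $t$. Define
$$f(t,\xi)=(x^*)^{(q)}(t)\,\frac{D(t)^T(\xi-\bar\xi(t))}{|D(t)|_2^2}.$$
This function satisfies Assumption 2. Also, $f(t,\bar\xi(t))=0$ and $f(t,\xi^*(t))=(x^*)^{(q)}(t)$.

Run the protocol with this $f$, starting the leader at $\xi^*(0)$ and the follower at zero. The leader follows $x^*$, which vanishes at every $t_k$. By induction, the readings, the reading times and the inputs coincide with those of the first experiment. The follower therefore follows $\bar\xi$. Since $|D|_2\ge1$, the error $E$ does not tend to zero, a contradiction. ∎

## 4. Numerical examples

The following examples are direct calculations, not simulations. Take $q=2$, $\lambda=1$, $\psi(t)=e^{-t}$ and $\phi$ as in (3). Writing $\hat y_i^r=\hat y_i(s_r)$, protocol (10) becomes
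$$u_i^r=\frac{u_i^{r-1}+u_i^{r-2}}2-\frac{\hat y_i^r-2\hat y_i^{r-1}+\hat y_i^{r-2}}{h^2}-4\,\frac{\hat y_i^r-\hat y_i^{r-1}}h-4\hat y_i^r.$$

The pendulums of [7] have $f=-2.45\sin x-0.1\dot x$, which satisfies Assumption 2 with $\rho=2.55$. By Theorem 1(i), the formula above with Rule 1 and broadcasts (6) gives position and velocity errors of order $e^{-t}$ on every leader-rooted directed graph. No retuning is needed if the pendulum parameters or the graph are replaced by others.

To see the role of the probes, take one follower with $T_1=1$ and $f=-\pi^2x$. Let $x_0(t)=\sin\pi t$, and let the follower start at rest at zero. The initial period is $1$. Without probes, every reading and every input would be zero forever. Under Rule 2 with exact readings, the first probe lies in $[1/3,2/3]$, so
$$1<\tfrac{\sqrt3}{2}e^{1/3}\le d_1(1)\le e^{2/3}<3.$$
Thus $c_{1,1}=2$, and the period is halved after the first stage.

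## 5. Conclusion

For agents of any order $q\ge2$ with an unknown, matched, globally Lipschitz nonlinearity, positions alone suffice for fully distributed consensus at a prescribed exponential rate on any fixed leader-rooted graph. One random probe per stage removes continuous sensing and gives a positive minimum inter-event time almost surely. No deterministic sampling-only protocol can do this. On strongly connected follower graphs, the same guarantee holds for exact position broadcasts.

The results assume a known input coefficient and delay-free measurements and links. The minimum inter-event time is an outcome of the adaptation and is not prescribed. Switching graphs and the unmatched nonlinearities allowed in [8] are not covered.
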